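# The Limits of Refinement for Context-Free Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

A downward refinement, in the sense of Laird, is a recursively enumerable relation that leads from a hypothesis only to hypotheses that are no more general. It is complete if, from every hypothesis, it reaches *some* representation of every less general object. Since any one representation will do, the undecidability of inclusion does not rule out completeness.

We show that context-free grammars have no complete downward refinement, and we determine exactly which deterministic context-free languages can be reached. Some refinement reaches such a language from every grammar that contains it if and only if the language is the union of a regular language and a bounded one. This condition is decidable, and one refinement serves for all languages that meet it. For any other deterministic language, such as balanced parentheses, every refinement fails from some grammar for the set of all strings.

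Without determinism, we show that a context-free language followed by an arbitrary suffix over two new letters can be reached exactly when the language is regular. The main step turns a refinement into a procedure for eliminating universal quantifiers from grammars, which would solve Hilbert's tenth problem.

---

An inference algorithm whose hypothesis is too general would rather repair it than start again. Laird [Laird-86] organized inductive inference around this step. He asked how far the method of [Shapiro-81] could be carried beyond logic, with natural language as a distant goal. His general algorithms assume a refinement that is complete for every expression, and he discussed such refinements for regular expressions, Boolean expressions and clause-form sentences.

Context-free grammars are the obvious next domain. We shall find that in the downward direction the assumption cannot be met, whatever grammar transformations are used. For deterministic targets, two classical operations already accomplish everything that is possible.

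# 1 Background

*Grammar* always means context-free grammar, and $L(G)$ is the language of $G$. We use Laird's definition of a refinement.

**Definition 1.1** *A* (downward) refinement *over $\Sigma$ is a recursively enumerable (r.e.) relation $\rho$ on grammars with terminal alphabet $\Sigma$ such that $G'\in\rho(G)$ implies $L(G')\subseteq L(G)$. It* reaches $K$ from $G$ *if $\rho^*(G)$ contains a grammar for $K$. It is* complete for $G$ *if it reaches every context-free subset of $L(G)$ from $G$.*

The reflexive-transitive closure $\rho^*$ is again a refinement. We do not require $\rho$ to be locally finite or efficient, nor that each step strictly specialize.

Completeness is much weaker than the ability to enumerate all true inclusions. Programs for r.e. sets have a complete downward refinement: intersect with another program. Grammars have a complete *upward* refinement: form the union with another grammar. In neither domain is inclusion r.e.

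**Definition 1.2** *A language $K\subseteq\Sigma^*$ is* reachable *if some one refinement reaches $K$ from every grammar for $\Sigma^*$.*

A language is *bounded* if it is contained in $w_1^*\cdots w_k^*$ for some words $w_1,\dots,w_k$. Our main result is the following.

**Theorem 1.3** *For a deterministic context-free language $K\subseteq\Sigma^*$, the following are equivalent.*

1. *Some refinement reaches $K$ from every grammar $G$ with $K\subseteq L(G)$.*
2. *$K$ is reachable.*
3. *$K$ is the union of a regular language and a bounded language.*

*A single refinement serves in (1) for all such $K$. Given a deterministic pushdown automaton for $K$, it is decidable whether the conditions hold.*

Only the target is deterministic; the refinement may use arbitrary grammars. The theorem concerns continuing from a hypothesis that one has been handed. From a single grammar known to generate $\Sigma^*$ one can reach everything by listing all grammars, which is identification by enumeration [Gold-67].

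The closest earlier result is Hopcroft's [Hopcroft-69]: for a fixed context-free $K$, the question "$K\subseteq L(G)$?" is decidable exactly when $K$ is bounded. That does not settle reachability, because a refinement need not know which of its outputs generates $K$. Indeed, unbounded regular languages are reachable. The nonexistence theorems for refinement operators in [Laag-98] and [Lehmann-10] are of another kind: they show that completeness conflicts with further demands, such as local finiteness together with properness. Here completeness alone fails.

Section 2 gives the positive result and a first obstacle. Section 3 proves a general criterion for unreachability. Section 4 shows that every deterministic language violating (3) meets that criterion.

We use the usual effective closure properties of context-free languages [Hopcroft-79]. A grammar is *reduced* if every nonterminal occurs in a derivation of a terminal word. A *cycle* is a derivation $A\Rightarrow^* sAt$ with $s,t$ terminal words, called its left and right *halves*. We write $K^R$ for the reversal of $K$, and $|z|_a$ for the number of $a$'s in $z$. The left and right *quotients* of $K$ are $x^{-1}K=\{z\mid xz\in K\}$ and $Kx^{-1}=\{z\mid zx\in K\}$.

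A word has *period* $m$ if any two of its letters at distance $m$ are equal. A word of length at least $m+m'$ with periods $m$ and $m'$ has period $\gcd(m,m')$ [Fine-65]. A nonempty word is *primitive* if it is not a proper power. Two nonempty words commute exactly when they are powers of the same primitive word.

# 2 Refining Grammars: Two Examples

Two operations are clearly available. We may intersect with a regular set. We may also add a bounded context-free language after checking that it is contained in the hypothesis, since boundedness and this containment are decidable [Ginsburg-64].

For any refinement $\rho$, let $\rho^\dagger(G)$ consist of grammars, constructed in the standard way, for the languages
$$(L(G')\cap R)\cup C,$$
where $G'\in\rho^*(G)$, $R$ is regular, and $C$ is a bounded context-free subset of $L(G)$. Then $\rho^\dagger$ is a refinement.

**Proposition 2.1** *Let $K$ be a context-free language that is the union of a regular language $R$ and a bounded language. For any $\rho$, even the empty relation, $\rho^\dagger$ reaches $K$ from every $G$ with $K\subseteq L(G)$.*

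*Proof:* Take $G'=G$ and $C=K\setminus R$. □

The first obstacle is that some languages use up the whole power of a grammar on counting. A grammar is *self-embedding* if it has a cycle with both halves nonempty. A reduced grammar that is not self-embedding generates a regular language, and an automaton for it can be constructed [Chomsky-59]. The next lemma is a familiar consequence.

**Lemma 2.2** *Let $J\subseteq\Sigma^*$ and $c\notin\Sigma$. If a reduced grammar generates $\{zc^{|z|}\mid z\in J\}$, then erasing $c$ leaves a grammar that is not self-embedding. In particular, $J$ is regular.*

*Proof:* Suppose both halves of a cycle contain letters of $\Sigma$. Neither contains $c$, since repeating the cycle would put a $c$ before a letter of $\Sigma$. So repeating it lengthens $z$ without adding any $c$, which is impossible. □

**Proposition 2.3** *There is a context-free language $L$ such that no refinement is complete for any grammar of $L$.*

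*Proof:* Let $V\subseteq\Sigma^*$ be the set of halting computations of a universal machine, written so that $\Sigma^*\setminus V$ is context-free [Hartmanis-67]. Let $I_e$ be the initial configuration on input $e$, with its delimiter. Put $L=(\Sigma^*\setminus V)c^*$, and suppose $\rho$ is complete for a grammar $G$ of $L$.

Search $\rho^*(G)$ for a grammar which, after reduction and erasure of $c$, is not self-embedding and generates $I_e\Sigma^*$. This test is decidable. If the search succeeds, then $I_e\Sigma^*$ misses $V$, so the machine does not halt on $e$. Conversely, if it does not halt, then $\{zc^{|z|}\mid z\in I_e\Sigma^*\}$ is a context-free subset of $L$, and the search succeeds by Lemma 2.2. Thus non-halting would be r.e. □

This argument works because every grammar for the target is easy to analyze. It says nothing about a target such as $\{a^nb^n\mid n\ge0\}\{0,1\}^*$, whose grammars may generate the suffix in an arbitrarily obscure way. For such targets we need a different idea.

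# 3 Properties of Reachable Languages

## 3.1 Slices

**Lemma 3.1** *Let $K\subseteq\Sigma^*$ be reachable. Then $K^R$ is reachable. If $F\subseteq\Delta^*$ is regular and the homomorphism $\theta:\Delta^*\to\Sigma^*$ is one-to-one on $F$, then $\theta^{-1}(K)\cap F$ is reachable.*

*Proof:* The first claim follows by reversing productions. For the second, let $\rho$ witness that $K$ is reachable. Given $G$ over $\Delta$, construct a grammar $\hat G$ for
$$\theta(L(G)\cap F)\cup(\Sigma^*\setminus\theta(F)).$$
For each $G'\in\rho^*(\hat G)$, relate $G$ to a grammar for $\theta^{-1}(L(G'))\cap F$. By injectivity this language is contained in $L(G)$. If $L(G)=\Delta^*$, then $L(\hat G)=\Sigma^*$, so some $G'$ generates $K$. □

**Definition 3.2** *A* weighted alphabet *contains two* data letters *$0$ and $1$ of weight zero. Each of its other letters has weight $-1$, $0$ or $1$. The* weight *of a word is the sum of the weights of its letters, and its* data *is its subsequence of data letters. A word is* ordered *if no data letter comes after a letter of nonzero weight. For $w\in\{0,1\}^*$, the* slice *$K_w$ is the set of words of $K$ with data $w$ and weight zero.*

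**Theorem 3.3** *If $K$ consists of ordered words and no slice of $K$ is context-free, then $K$ is not reachable.*

The proof occupies the next two subsections. A grammar for $K$ cannot keep track of the weight. So a refinement that produces such a grammar must vouch for infinitely many weights at once, and this amounts to a universal quantifier.

## 3.2 Eliminating Quantifiers

**Lemma 3.4** *Suppose some $K$ as in Theorem 3.3 is reachable. Then, given $k$ and a grammar $G$ over $\{a,b,c_1,\dots,c_k\}$, one can enumerate pairs $(W,D)$, with $W$ a grammar over $\{a,b\}$ and $D\ge1$, such that:*

1. *for every pair, if $w\in L(W)$ then $wc_1^{Dn_1}\cdots c_k^{Dn_k}\in L(G)$ for all $n_1,\dots,n_k\ge0$;*
2. *if $G$ generates all words, then so does some $W$.*

*Proof:* We first treat a grammar $G$ over $\{0,1,c\}$, with the single counter $c$.

Let $\Delta$ be the alphabet of $K$, and let $\rho$ witness that $K$ is reachable. Construct a grammar $\hat G$ for the union of three subsets of $\Delta^*$:

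- the words that are not ordered;
- the words of negative weight;
- the ordered words with data $w$ and weight $n\ge0$ such that $wc^n\in L(G)$.

To see that the third set is effectively context-free, let $Z$ be the context-free language of words over $\{+,-\}$ with sum zero. The words with sum $n\ge0$ form the set $(Z+)^nZ$. So we substitute $Z+$ for $c$ in $L(G)\cap\{0,1\}^*c^*$, append $Z$, and take an inverse homomorphic image.

For each member of $\rho^*(\hat G)$, form a grammar $H$ for its ordered words. Call a nonterminal of $H$ *raising* if it has a cycle with no data letters and positive total weight. Call it *lowering* if it has such a cycle of negative weight.

Choose, in all possible ways, a finite list of such cycles. Let $D$ be the product of the absolute values of their weights. Consider the words of weight divisible by $D$ that have a derivation tree in $H$ containing both a nonterminal with a listed positive cycle and one with a listed negative cycle. They form an effectively context-free set, since these conditions can be recorded in the nonterminals. Let $W$ generate their data, and output $(W,D)$.

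*Property 1.* Inserting copies of the two cycles into such a tree preserves the data $w$ and lets us make the weight any multiple $Dn\ge0$. The resulting word is ordered and belongs to $L(\hat G)$. Hence $wc^{Dn}\in L(G)$.

*Property 2.* Suppose $L(G)\supseteq\{0,1\}^*c^*$. Then $L(\hat G)=\Delta^*$, so some $H$ generates $K$. Take a list with a positive cycle for each raising nonterminal and a negative cycle for each lowering one. Suppose that some $w$ is missing from $L(W)$.

Let $K'$ be the set of words with data $w$ that $H$ derives without raising nonterminals, and $K''$ the set it derives without lowering ones. No word of $K_w$ has a tree with both kinds. So $K_w$ is the set of words of weight zero in $K'\cup K''$.

Build a reduced grammar for $K'$ from $H$ and a finite automaton that checks the data. None of its cycles contains a data letter, since repeating the cycle would change the data. Hence every cycle has weight at most zero. Deleting cycles from a tree never lowers its weight, so there is an upper bound $C$ on the weights of all trees, with any root.

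Now take a complete tree of weight zero and a subtree with root $A$. If we replace that subtree by a fixed tree for $A$, the total weight is still at most $C$. So the weight of the subtree is also bounded below. Only finitely many subtree weights occur, and by recording them in the nonterminals we obtain a grammar for the words of weight zero in $K'$.

The same holds for $K''$. Thus $K_w$ is context-free, contrary to hypothesis.

This construction extends to any finite alphabet $\Theta$ in place of $\{0,1\}$. Code $\Theta$ by binary words of fixed length, add to the coded language all words $wc^n$ in which $w$ is not a code, and decode $W$. Finally, eliminate $c_k,c_{k-1},\dots,c_1$ in turn, each time treating the remaining letters as $\Theta$, and multiply the numbers $D$. □

## 3.3 Arithmetic in the Factors of a Word

We cannot recognize a grammar $W$ that generates all words. We can, however, recognize a weaker property.

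Call a grammar over $\{a,b\}$ *flexible* if some nonterminal occurring in a complete derivation has two cycles whose left halves, or whose right halves, are words $u,u'$ with $|u|=|u'|$ and $|u|_a<|u'|_a$. Flexibility is an r.e. property. It implies that every word in $\{u,u'\}^*$ is a factor of a generated word.

**Lemma 3.5** *A reduced grammar in Chomsky normal form for $\{a,b\}^+$ is flexible.*

*Proof:* The *density* of a nonempty word $u$ is $|u|_a/|u|$. If two left halves at one nonterminal have different densities, we can repeat the cycles until the halves have equal length, and the grammar is flexible. The same goes for right halves.

So if the grammar is not flexible, only finitely many densities occur among nonempty halves. Choose $k$ so that $1/k$ is not one of them. Then no sufficiently long factor of a power of $ab^{k-1}$ is a half of a cycle. But a tree for a high enough power has a path on which one nonterminal is repeated as often as we please. This gives a cycle with an arbitrarily long half that is such a factor. □

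A *system* is a finite set of equations of the forms $x=1$, $x+y=z$ and $xy=z$, to be solved in positive integers. By adding equations $xy=x$ with $y=1$, we may assume that each variable is the first factor of some product. The set of unsolvable systems is not r.e. [Matiyasevich-70].

Reductions from this problem to questions about automata are well known; see [Ibarra-78]. Here we need one that works with whatever words $u,u'$ the grammar happens to offer. Let $\theta_D$ be the homomorphism $a\mapsto a^D$, $b\mapsto b^D$.

**Lemma 3.6** *From a system $S$ one can construct $k$ and a grammar $G_S$ over $\{a,b,c_1,\dots,c_k\}$ with the following properties.*

1. *If $S$ is unsolvable, then $G_S$ generates all words.*
2. *If $S$ is solvable, $|u|=|u'|$ and $|u|_a<|u'|_a$, then there is $\pi\in\{u,u'\}^*$ such that every $w\in\{a,b\}^*$ with the factor $\pi$ admits numbers $n_1,\dots,n_k$ with*
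$$\theta_D(w)\,c_1^{Dn_1}\cdots c_k^{Dn_k}\notin L(G_S)\qquad\text{for all }D\ge1 .$$

*Proof:* We impose finitely many conditions on a word $w\in\{a,b\}^*$ and parameters $n_1,\dots,n_k$. The grammar $G_S$ will generate every word except the words $wc_1^{n_1}\cdots c_k^{n_k}$ that satisfy all of them.

Write $w[i,j]$ for $w$ without its first $i$ and last $j$ letters. With $i,m,j$ standing for parameters, the conditions are of four kinds:

- a homogeneous linear equation or inequality among parameters;
- $|w|=i+m+j$;
- $i+j\le|w|$ and $|w[i,j]|_a=m$;
- $i+j\le|w|$ and $w[i,j]$ has period $m$.

The violations of each condition form a context-free set. For linear conditions on the parameters and $|w|$, one counter suffices. For the last two kinds, we use fresh copies of the parameters, tied to the originals by equations, so that their blocks occur in the order $j,m,i$. A pushdown automaton guesses a factorization $w=sft$, pushes three successive layers measuring $s$, $f$ and $t$, and compares them with these blocks.

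- For a wrong count it checks $|s|=i$, $|f|_a\ne m$ and $|t|=j$.
- For a wrong period it checks $|s|\ge i$, $|f|=m+1$, $|t|\ge j$, and that the end letters of $f$ differ.

Taking the union of these sets with the words of the wrong form gives $G_S$. Note also that every condition is preserved when $w$ is replaced by $\theta_D(w)$ and all parameters are multiplied by $D$.

These conditions let us name factors of $w$ and speak of their positions, lengths, periods and numbers of $a$'s.

*Powers.* A *power test* names adjacent nonempty factors $g,f$ and a factorization $g=g'g''$, with $m=|g''|>0$. It requires that:

- $gf$ has periods $|g|$ and $|f|$;
- $|g|\ge4m$, and $g'$ has period $m$;
- the prefix of $g$ of length $m$ has fewer $a$'s than $g''$.

The first requirement gives $gf=fg$. The others make $g$ primitive. For if $g$ were a proper power of $h$, then $g'$ would have periods $m$ and $|h|$ and length at least $m+|h|$. It would therefore have period $\gcd(m,|h|)$. Since $h$ is a prefix of $g'$, the word $g$ would have that period too, and hence period $m$. This contradicts the third requirement. So the test implies $f=g^T$ for a positive *integer* $T$.

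Conversely, the test is passed by $g=u^{N-r}u'^{\,r}$, $g''=u'^{\,r}$ and $f=g^T$ whenever $r,T\ge1$ and $N\ge4r$.

*Equations.* Introduce a parameter $U>0$, and parameters $X,Y,\dots$ for the variables $x,y,\dots$. Translate $x=1$ as $X=U$, and $x+y=z$ as $X+Y=Z$. For each equation $xy=z$ use three power tests $(g_i,f_i)$, with $|g_1|=|g_2|=|g_3|$ and $|f_1|=|f_2|=|f_3|$, and require
$$\begin{aligned}|g_2|_a-|g_1|_a&=U, & |f_2|_a-|f_1|_a&=X,\\ |g_3|_a-|g_1|_a&=Y, & |f_3|_a-|f_1|_a&=Z.\end{aligned}$$
The three exponents have a common value $T$, so $X=TU$ and $Z=TY$. Hence, if all conditions hold, the numbers $X/U,Y/U,\dots$ are positive integers that solve $S$. This proves (1).

For (2), take a solution and put $U=|u'|_a-|u|_a$, $X=xU$, and so on. For the equation $xy=z$, use the words above with $r=1,\,2,\,1+y$, a common large $N$, and $T=x$. Let $\pi$ be the concatenation of all the words $g_if_i$ needed. If $\pi$ is a factor of $w$, all conditions can be satisfied. □

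*Proof of Theorem 3.3:* Suppose $K$ is reachable. Given $S$, enumerate the pairs $(W,D)$ of Lemma 3.4 for $G_S$. For each pair, construct a reduced grammar in Chomsky normal form for the nonempty words of $\theta_D^{-1}(L(W))$, if there are any. Search for a flexible one among these grammars.

If $S$ is unsolvable, some $W$ generates all words, and the search succeeds by Lemma 3.5.

Suppose $S$ is solvable and the search succeeds, with words $u,u'$. Then some $w$ with $\theta_D(w)\in L(W)$ has the factor $\pi$. For this $w$, Lemma 3.6(2) contradicts Lemma 3.4(1).

So the search succeeds exactly for the unsolvable systems, which is impossible. □

**Corollary 3.7** *Let $J\subseteq\Sigma^*$ be context-free, with $0,1\notin\Sigma$. Then $J\{0,1\}^*$ is reachable if and only if $J$ is regular.*

*Proof:* One direction is Proposition 2.1. For the other, code the letters $c,0,1$ by distinct binary words of length two. Lemma 3.1 shows that $Jc^*\{0,1\}^*$ and its reversal are reachable. Give the letters of $\Sigma$ weight $1$ and $c$ weight $-1$. By Theorem 3.3, some slice of the reversal is context-free. Hence $\{zc^{|z|}\mid z\in J\}$ is context-free, and Lemma 2.2 applies. □

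## 3.4 Frames

We now restate the criterion in terms of quotients.

**Definition 3.8** *Let $t_0\ne t_1$ be words of equal length. For $w=w_1\cdots w_r\in\{0,1\}^*$ put*
$$\langle w\rangle=t_1t_{w_1}\cdots t_1t_{w_r}\,t_0 .$$
*Let $a_1,a_2$ be nonempty words, and let $e_0,e_1,e_2$ be words such that $e_i$ is not a prefix of any power of $a_i$, for $i=1,2$. A* frame *is either of the maps*
$$f(w,i,j)=e_0\cdot a_1^ie_1\cdot a_2^je_2\cdot\langle w\rangle,\qquad f(w,i,j)=e_0\cdot\langle w\rangle\cdot a_1^ie_1\cdot a_2^je_2 .$$
*$K$ is* deep *on $f$ if, for every $w$, the quotients $f(w,n,n)^{-1}K$, $n\ge0$, take infinitely many values. $K$ is* shallow *if neither $K$ nor $K^R$ is deep on any frame.*

**Lemma 3.9** *Let $a,c\notin\Sigma$ and $Q_n\subseteq\Sigma^*$. If $\{a^nc^nz\mid n\ge0,\ z\in Q_n\}$ is context-free, then there are only finitely many different $Q_n$.*

*Proof:* Take a reduced grammar in Chomsky normal form for the nonempty words. A cycle that contains an $a$ must have halves $a^d$ and $c^d$, since it can be repeated. Choose one such cycle for each nonterminal that has any, and let $D$ be a positive common multiple of the chosen numbers $d$.

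In a tree for $a^nc^nz$, descend always to the child with more $a$'s, as in [Ogden-68]. At least $\log_2n$ steps leave an $a$ behind. So if $n$ is large, independently of $z$, the path contains $D$ consecutive cycles at one nonterminal, each containing an $a$.

Some nonempty consecutive run of these cycles contains a multiple of $D$ letters $a$. Delete it, and insert copies of the chosen cycle. This gives $z\in Q_{n-D}$ and $z\in Q_{n+D}$. Hence $Q_n=Q_{n+D}$ for all large $n$. □

**Theorem 3.10** *Every reachable language is shallow.*

*Proof:* By Lemma 3.1 it suffices to show that a language $K$ deep on a frame $f$ is not reachable.

No word of $a_i^*e_i$ is a proper prefix of another, since otherwise $e_i$ would be a prefix of a power of $a_i$. No word $\langle w\rangle$ is a proper prefix of another either. So a word $f(w,i,j)z$ determines $w,i,j$ and $z$.

Introduce new letters standing for $e_0,a_1,e_1,a_2,e_2$ and the final $t_0$, data letters standing for $t_1t_0$ and $t_1t_1$, and a copy of $\Sigma$ for $z$. The formal expressions $f(w,i,j)z$ make up a regular set $F$ on which the evident homomorphism $\theta$ is one-to-one. Give $a_1$ weight $1$, give $a_2$ weight $-1$, and give all other letters weight zero.

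Either $\theta^{-1}(K)\cap F$ or its reversal consists of ordered words. Erasing letters maps each slice of $\theta^{-1}(K)\cap F$ onto a language as in Lemma 3.9, with $Q_n=f(w,n,n)^{-1}K$. So no slice is context-free. Theorem 3.3 and Lemma 3.1 finish the proof. □

**Example 3.11** Let $K$ be the balanced words over an opening bracket $a$ and a closing bracket $b$. Use the first kind of frame, with $e_0$ empty, $a_1=a$, $e_1=a_2=t_0=aabb$ and $e_2=t_1=abab$. Then $f(w,n,n)b^m\in K$ exactly when $m=n$. So $K$ is not reachable.

For palindromes take instead $a_1=a_2=t_0=a$ and $e_1=e_2=t_1=b$. The word $f(w,n,n)f(w,m,m)^R$ is a palindrome exactly when $m=n$. So this nondeterministic language is not reachable either. △

# 4 Applications to Deterministic Languages

It remains to show that a shallow deterministic language is regular outside a bounded set. Section 4.1 recasts the ideas of the regularity tests of Stearns [Stearns-67] and Valiant [Valiant-75] in the form we need; see also [Jančar-21]. Shallowness enters in Section 4.2.

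## 4.1 Loops and Pumps

Let $M$ be a deterministic pushdown automaton for $K$, in the following standard normal form (see [Hopcroft-79, Ch. 10] and [Autebert-97]).

- For each state and top symbol there is either a single $\varepsilon$-move, which pops, or else one move for each input letter, which replaces the top symbol by at most two symbols.
- Acceptance is determined by the state and top symbol when the input has been read and no $\varepsilon$-move applies.
- No run from the initial configuration empties the stack.

A configuration is written as a state followed by a stack, with the top at the left. We write $c\xrightarrow{x}c'$ for a sequence of moves reading $x$, and $c\to c'$ when the input is immaterial. The notation also applies to partial stacks; thus $pX\to q$ means that $X$ can be removed, ending in state $q$.

A configuration is *attainable* if it can be entered from the initial one. We use $L(c)$, the language accepted from $c$, only for attainable $c$. Two facts follow from the definitions.

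- **(F1)** If $c\xrightarrow{x}c'$, then $L(c')=x^{-1}L(c)$.
- **(F2)** If $L(q\gamma)=L(q\gamma')$ for every $q$ with $s\alpha\to q$, then $L(s\alpha\gamma)=L(s\alpha\gamma')$.

For a stack word $\beta$, let $R_\beta=\{(r,s)\mid r\beta\to s\}$. Let $E_\beta$ be the partial function on states that describes the removal of $\beta$ by $\varepsilon$-moves alone. Call $\beta$ *stable* if $E_\beta$ is idempotent. Every stack word has a stable positive power.

**Definition 4.1** *A* loop *at $pX$ is a pair $(u,\beta)$ with $pX\xrightarrow{u}pX\beta$. Its* type *is $(p,X,R_\beta,E_\beta)$.*

*If $pX\to q$, a* pump *at $(p,X,q)$ is a triple $(u,\beta,v)$ such that $(u,\beta)$ is a loop at $pX$ and $q\beta\xrightarrow{v}q$. We call $v$ its* return word.

*An attainable configuration $pX\gamma$* carries *this pump* essentially *if $\beta$ is stable and $L(q\beta\gamma)\ne L(q\gamma)$.*

Pumps at the same place compose: $(u,\beta,v)$ and $(u',\beta',v')$ give $(uu',\beta'\beta,v'v)$. Loops and their types compose likewise, and there are finitely many types. We shall often use Ramsey's theorem in the following form: any long enough sequence of consecutive loops at $pX$ contains two adjacent groups whose composites have the same idempotent type.

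**Lemma 4.2** *If $\beta$ is stable, the truth of $z\in L(s\alpha\beta^n\gamma)$ is the same for all $n>|z|$.*

*Proof:* Assume $\beta$ is nonempty. If the run on $z$ does not remove $\alpha\beta^{|z|+1}$, the claim is clear. Otherwise it removes one of these copies of $\beta$ without reading, and ends that removal in a state fixed by $E_\beta$. It then removes all remaining copies without reading and exposes $\gamma$ in that state, whatever $n$ is. □

**Lemma 4.3** *Let $pX\gamma$ essentially carry the pump $(u,\beta,v)$ at $(p,X,q)$. Let $pX\xrightarrow{y}q$, and put $L_n=L(q\beta^n\gamma)$. Then $u$ and $v$ are nonempty, and:*

1. *no language occurs infinitely often in $L_0,L_1,\dots$;*
2. *$y$ is not a prefix of a power of $u$;*
3. *for some $h$, the word $u^hy$ is not a suffix of a power of $v$.*

*Proof:* We have $L_n=v^{-1}L_{n+1}$ and $L_0\ne L_1$. So $v$ and $\beta$ are nonempty. Since $\varepsilon$-moves only pop, $u$ is nonempty too.

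(1) Let $z$ separate $L_0$ and $L_1$. If $L_n=L_m$ with $1\le n<m$, taking quotients gives $L_0=L_{m-n}$ and $L_1=L_{m-n+1}$. Lemma 4.2 then forces $m-n\le|z|$.

(2) From $pX$, the run on $y$ empties the stack. The runs on powers of $u$ never do.

(3) Otherwise every word $u^hyv^m$ is a suffix of a power of $v$, and two such words of equal length are equal. Thus
$$u^{n+|u|+|v|}\,y=u^{n+|u|}\,y\,v^{|u|}.$$
Hence $L_{n+|u|+|v|}=L_n$ for all $n$, contrary to (1). □

**Lemma 4.4** *Let $e$ be an idempotent type of loops at $pX$. Suppose the attainable configuration $pX\gamma$ essentially carries no pump whose loop has type $e$. Then*
$$L(pX\beta'\beta\gamma)=L(pX\beta'\gamma)$$
*for all loops $(u,\beta)$ and $(u',\beta')$ of type $e$.*

*Proof:* By (F2) it suffices to show $L(q\beta\gamma)=L(q\gamma)$ whenever $pX\beta'\to q$. Let $R$ be the relation belonging to $e$, and choose $s$ with $pX\to s$ and $(s,q)\in R$.

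Since $R$ is idempotent, there are arbitrarily long $R$-paths from $s$ to $q$. So some state $r$ satisfies $(s,r),(r,r),(r,q)\in R$. Now $pX\to pX\beta'\to r$, so every loop of type $e$ extends to a pump at $(p,X,r)$, and its stack word is stable. By hypothesis,
$$L(r\beta'\beta\gamma)=L(r\gamma)=L(r\beta'\gamma).$$
Take the quotient by a word $t$ with $r\beta'\xrightarrow{t}q$. □

**Lemma 4.5** *There is a number $N$, depending only on $M$, such that the following hold for attainable configurations.*

1. *$L(c)$ is regular if and only if no $c'$ with $c\to c'$ essentially carries a pump.*
2. *If $L(pX\gamma)$ is regular and $pX\to s\alpha$, then there is $\alpha'$ with $|\alpha'|\le N$, $pX\to s\alpha'$ and $L(s\alpha'\gamma)=L(s\alpha\gamma)$.*

*Proof:* Call $c$ *quiet* if it satisfies the right side of (1). If $c$ is not quiet, then $L(c)$ has infinitely many quotients by Lemma 4.3(1).

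Next we prove (2) for quiet $pX\gamma$. In the run $pX\to s\alpha$, consider the last configuration of each height. If $\alpha$ is long enough, Ramsey's theorem splits the run as
$$pX\to p'X'\alpha_0\to p'X'\beta\alpha_0\to p'X'\beta'\beta\alpha_0\xrightarrow{t}s\alpha_1\beta'\beta\alpha_0 .$$
Here $p'X'\xrightarrow{t}s\alpha_1$, the two loops have the same idempotent type, and $\beta$ is nonempty. By Lemma 4.4 and (F1), omitting the first loop shortens the stack without changing the language. Repeat until the stack is short.

Finally, let $c$ be quiet. Every configuration entered from $c$ has the form $s\alpha\gamma$, where $\gamma$ is a suffix of the stack of $c$, $c\to pX\gamma$ and $pX\to s\alpha$. So $L(c)$ has finitely many quotients and is regular. This proves (1), and with it (2). □

## 4.2 Essential Pumps in a Shallow Language

In this subsection and the next, $K$ is assumed to be shallow.

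We display a frame for $K^R$ in reverse, as a family of suffixes, and use right quotients of $K$. In such displays $\langle w\rangle'$ denotes $\langle w\rangle$ with its blocks $t_0,t_1$ listed in the opposite order.

**Lemma 4.6** *Let $\beta$ be stable. Suppose that for all large $n$ the word $S_n$ is accepted from exactly one of two attainable configurations $s\alpha_n\beta^{m_n}\gamma$ and $s\alpha_n\beta^{m_n+1}\gamma$, where $m_n\to\infty$. Then the right quotients $KS_n^{-1}$ take infinitely many values.*

*Proof:* Otherwise infinitely many $n$ give the same right quotient. One fixed $S_n$ then separates infinitely many of the pairs of configurations, contrary to Lemma 4.2. □

**Lemma 4.7** *If a pump $(u,\beta,v)$ at $(p,X,q)$ is essentially carried by some configuration, then every pump $(u',\beta',v')$ at $(p,X,q)$ satisfies $uu'=u'u$ and $vv'=v'v$.*

*Proof:* Let $x$ lead from the initial configuration to the carrying configuration $pX\gamma$. We use the notation of Lemma 4.3.

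CASE: $uu'\ne u'u$. Name these two words $t_0,t_1$ so that $t_0$ is not a prefix of a power of $u$. Both are first components of composite pumps. Let $\eta$ be the stack word belonging to $t_0$, and let $\delta=\eta^r$ be stable, with $r\ge1$. Consider the frame
$$f(w,i,j)=x\cdot u^it_0\cdot(t_0^r)^jt_1\cdot\langle w\rangle .$$
After $f(w,n,n)$, reading $y$ and the return word belonging to $t_1\langle w\rangle$ leads to $q\delta^n\eta\beta^n\gamma$. Since $K$ is not deep on $f$, the language of this configuration is constant on an infinite set $I$ of values $n$.

For $n<m$ in $I$, take the quotient by $n$ copies of the return word of $\delta$. This gives
$$L(q\eta\beta^n\gamma)=L(q\delta^{m-n}\eta\beta^m\gamma).$$
Given $n,n'\in I$ and any word, choose $m\in I$ large. By Lemma 4.2 the right sides for $n$ and $n'$ agree on that word. So $L(q\eta\beta^n\gamma)$ is constant on $I$, and hence so is $L_n$. This contradicts Lemma 4.3(1).

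CASE: $vv'\ne v'v$. Name these two words $t_0,t_1$ so that $t_0$ is not a suffix of a power of $v$. Let $z$ separate $L_0$ and $L_1$, and consider the reversed frame
$$\langle w\rangle'\cdot t_1t_0^j\cdot t_0v^i\cdot z .$$
Fix $w$, and let $S_n$ be this word with $i=j=n$. The word $\langle w\rangle't_1t_0^{n+1}$ is the return word of a composite pump; let $\alpha_n$ be its stack word. Then $S_n$ separates $q\alpha_n\beta^n\gamma$ from $q\alpha_n\beta^{n+1}\gamma$. By Lemma 4.6, $K^R$ is deep on the frame, a contradiction. □

## 4.3 Rough Words

**Definition 4.8** *A word is* $k$-rough *if it has no period between $1$ and $k$. $B_k$ is the set of words that do not contain $k$ disjoint $k$-rough factors. A word $t$* fixes *a language $J$ if $t^{-1}J=J$.*

A word with a $k$-rough factor is $k$-rough. A $k$-rough word commutes with no nonempty word of length at most $k$.

The sets $B_k$ are regular and increase with $k$. They are also bounded: by repeatedly cutting off a shortest $k$-rough prefix, we write any word of $B_k$ as a product of fewer than $2k$ words of period at most $k$. Counting disjoint factors gives $B_kB_kB_k\subseteq B_{3k}$.

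Consider the following finitely many sets of words:

- for each type, the first components of the loops of that type;
- for each $(p,X,q)$, the return words of the pumps there.

Choose $\ell\ge1$ so that each of these sets that has a nonempty member has one of length at most $\ell$. By Lemma 4.7, *a pump with an $\ell$-rough return word is never carried essentially.*

**Lemma 4.9** *There is $k_1$ with the following property. If $pX\xrightarrow{z}s\alpha$ and $z\notin B_{k_1}$, then there are a prefix $z_1$ of $z$ and distinct words $t_0,t_1$ of equal length that fix $z_1^{-1}L(pX\gamma)$ for every attainable $pX\gamma$.*

*Proof:* The *scope* of a configuration in the run consists of the following moves, up to the first time the stack becomes lower than it is in that configuration, or up to the end of the run. Each scope is one move followed by at most two smaller scopes. So the scopes form a binary tree.

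Take $k_1\ge\ell$, and mark the first letters of $k_1$ disjoint $\ell$-rough factors. Descend in the tree always to the child with more marks. If $k_1$ is large, many steps leave a mark behind, and at least half of these do so on the same side.

Between two marks lies a whole rough factor. We therefore obtain as many nested scopes as we wish, with an $\ell$-rough word read either between every two consecutive starting points or between every two consecutive end points.

CASE: starting points. Ramsey's theorem gives a part of the run of the form
$$p'X'\sigma\xrightarrow{u}p'X'\beta\sigma\xrightarrow{u'}p'X'\beta'\beta\sigma ,$$
where both loops have the same idempotent type $e$ and $u$ is $\ell$-rough. Let $z_1$ be the input read up to the end of this part. By the choice of $\ell$, some loop $(u'',\beta'')$ of type $e$ has $uu''\ne u''u$.

No pump whose loop has type $e$ is carried essentially. For if one at $(p',X',r)$ were, then $(u,\beta)$ and $(u'',\beta'')$ would also extend to pumps there. By Lemma 4.7, $u$ and $u''$ would commute with the same nonempty word, and hence with each other.

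By Lemma 4.4, the language $L(p'X'\beta'\tilde\beta\sigma\gamma)$ is thus the same for all loops $(\tilde u,\tilde\beta)$ of type $e$. So we may take $t_0=uu''u'$ and $t_1=u''uu'$.

CASE: end points. Two of the scopes start with the same $p'X'$ and finish by popping into the same state $q$. Say the outer one runs from $p'X'\sigma$ to $q\sigma$, and let $z_1$ be the input read up to its end.

The two scopes give a pump at $(p',X',q)$ with an $\ell$-rough return word. By the choice of $\ell$, there is a second pump there whose return word does not commute with it. Replace each pump by a power with a stable stack word. The new return words $v,v'$ still do not commute, so by Lemma 4.7 neither pump is carried essentially.

If $\beta$ is the stack word belonging to $v$, this means $L(q\beta\sigma\gamma)=L(q\sigma\gamma)$. By (F1), $v$ fixes $L(q\sigma\gamma)$, and so does $v'$. Take $t_0=vv'$ and $t_1=v'v$. □

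**Corollary 4.10** *If $x\notin B_{k_1}$, then $x^{-1}K$ is regular.*

*Proof:* Apply Lemma 4.9 to the initial configuration. It gives a prefix $x_1$ of $x$ and words $t_0,t_1$ that fix $x_1^{-1}K$. It suffices to show that this quotient is regular.

If it is not, then by Lemma 4.5 some word $x_1x'$ leads to a configuration that essentially carries a pump. In the notation of Lemma 4.3,
$$f(w,i,j)=x_1\cdot\langle w\rangle\cdot t_0^i(t_1x')\cdot u^jy$$
is a frame, and $f(w,n,n)^{-1}K=L_n$. So $K$ is deep on $f$, a contradiction. □

We must also find words that fix the quotients along *two* runs at once. The two stacks need not move together, so Lemma 4.9 does not suffice. The next lemma supplies a bound that is independent of the stack.

**Lemma 4.11** *There is $k_2$ with the following property. If $c$ is attainable, $L(c)$ is regular, and $z_1,z_2,\dots$ are $\ell$-rough, then the quotients $(z_1\cdots z_i)^{-1}L(c)$, $i\ge1$, take at most $k_2$ values.*

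*Proof:* Let $c_i$ be the configuration after $z_1\cdots z_i$. Let $h_i$ be the least height in the run from $c$ to $c_i$, and let $p_iX_i\gamma_i$ be the first configuration of that height. By Lemma 4.5(2),
$$L(c_i)=L(s_i\alpha_i\gamma_i),\qquad p_iX_i\to s_i\alpha_i,\qquad|\alpha_i|\le N$$
for suitable $s_i,\alpha_i$.

Suppose the $L(c_i)$ are pairwise distinct on a large set of indices. We thin this set several times, by amounts that depend only on $M$.

First make $(p_i,X_i,s_i,\alpha_i)$ constant, with $p_i=p$ and $X_i=X$. By (F1), the languages $L(pX\gamma_i)$ are then pairwise distinct. So the $h_i$ strictly decrease. After dropping the first index, they are all less than the height of $c$.

Fix a run from the initial configuration to $c$. Its last configuration of height $h_i+1$ has the form $p_i'X_i'X\gamma_i$, and $p_i'X_i'\to p$. Make $p_i'X_i'$ constant, equal to $p'X'$. Any two remaining indices $i<j$ now give a pump $(u,\beta,v)$ at $(p',X',p)$ with $X\gamma_i=\beta X\gamma_j$. Its return word is the input read between $pX\gamma_i$ and $pX\gamma_j$.

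By Ramsey's theorem there are remaining indices $i<i'<j$ whose three pumps have the same function $E_\beta$. So the pump for $i,j$ has a stable stack word. Height $h_i$ is attained no later than $c_i$, and height $h_j$ only after $c_{i'}$. Hence the return word of this pump contains $z_{i+1}$ and is $\ell$-rough.

Therefore $p'X'X\gamma_j$ does not carry the pump essentially. That is, $L(pX\gamma_i)=L(pX\gamma_j)$, a contradiction. □

**Lemma 4.12** *There is $k_3\ge k_1$ with the following property. If $c,c'$ are attainable and $z\notin B_{k_3}$, then there are a prefix $z_1$ of $z$ and distinct words $t_0,t_1$ of equal length that fix both $z_1^{-1}L(c)$ and $z_1^{-1}L(c')$.*

*Proof:* Let $m=\max(\ell,k_2^2)$ and $k_3=k_1+m+1$. Choose $k_3$ disjoint $k_3$-rough factors of $z$. After the first $k_1$ of them, both quotients are regular, by Corollary 4.10.

At the ends of the remaining $m+1$ factors, the pair of quotients takes at most $m$ values, by Lemma 4.11. So the pair reached after some prefix $z_1$ is fixed by an $m$-rough word $t$.

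Let $t'$ be a shortest nonempty word fixing this pair. Its nonempty prefixes lead to distinct pairs, since otherwise we could shorten it. Read $(tt')^{|t'|}$, pausing after $i$ letters of the $i$th copy of $t'$. This visits all these pairs, with an $\ell$-rough word before each visit. Lemma 4.11 gives $|t'|\le m$.

Hence $t$ and $t'$ do not commute. Take $t_0=tt'$ and $t_1=t't$. □

## 4.4 The Characterization

**Theorem 4.13** *If the language $K$ of $M$ is shallow, then $K\setminus B_{3k_3}$ is regular.*

*Proof:* We first establish a claim. Let $x$ lead to a configuration $pX\gamma$ that essentially carries a pump $(u,\beta,v)$. Let $y$ and $L_n$ be as in Lemma 4.3, and let $z$ separate $L_0$ and $L_1$.

CLAIM: $x$, $y$ and $z$ all belong to $B_{k_3}$.

For $x$ this follows from Corollary 4.10, since $x^{-1}K$ is not regular.

Suppose $y\notin B_{k_3}$. Lemma 4.9 gives $y=y_1y_2$ and words $t_0,t_1$ that fix $y_1^{-1}L(pX\beta^n\gamma)$ for every $n$. Name them so that $y_1t_0$ is not a prefix of a power of $u$. For the frame
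$$f(w,i,j)=x\cdot u^i(y_1t_0)\cdot t_0^jt_1\cdot\langle w\rangle$$
we have $(f(w,n,n)y_2)^{-1}K=L_n$. So $K$ is deep on $f$, a contradiction.

Suppose $z\notin B_{k_3}$. Apply Lemma 4.12 to $q\gamma$ and $q\beta\gamma$. It gives $z=z_1z_2$ such that every word in $z_1\{t_0,t_1\}^*z_2$ separates $L_0$ and $L_1$. With $h$ from Lemma 4.3(3), consider the reversed frame
$$(u^hy)v^j\cdot(z_1t_1)t_0^i\cdot\langle w\rangle'\cdot z_2 .$$
For $i=j=n\ge h$, this word separates $pX\beta^{n-h}\gamma$ from $pX\beta^{n-h+1}\gamma$. By Lemma 4.6, $K^R$ is deep on the frame. This contradiction proves the claim.

Now put $B=B_{3k_3}$. Run $M$ in parallel with a deterministic finite automaton for $B$, obtaining a machine $M'$ in normal form for $K\setminus B$.

Suppose $K\setminus B$ is not regular. Lemma 4.5, which does not assume shallowness, gives an essentially carried pump of $M'$. So there are corresponding words $x,u,y,z$ such that exactly one of $xyz$ and $xuyz$ lies in $K\setminus B$.

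The finite automaton is in the same state after $x$ and after $xu$. Hence both words lie outside $B$, and exactly one lies in $K$. Forgetting the finite automaton leaves a pump of $M$. Its stack word is still stable, since $\varepsilon$-moves do not affect the finite automaton. Thus it is carried essentially, and $z$ separates its languages $L_0$ and $L_1$. The claim gives $xyz\in B$, a contradiction. □

*Proof of Theorem 1.3:* Condition (1) implies (2) by definition. Theorems 3.10 and 4.13 show that (2) implies (3). Proposition 2.1 shows that (3) implies (1), with a single refinement.

For decidability, note that $k_3$ can be computed from $M$ whether or not $K$ is shallow. The sets used to define $\ell$ are effectively context-free, because the stack words of loops, and those of a given type, form effectively regular sets. The other constants come from counting and Ramsey's theorem. By the implications just proved, the conditions hold exactly when $K\setminus B_{3k_3}$ is regular. Regularity of a deterministic context-free language is decidable [Stearns-67]. □

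## 4.5 Consequences for Inference

The failure cannot be cured by tolerating a few errors.

**Corollary 4.14** *Let $K\subseteq\Sigma^*$ be a deterministic context-free language that is not the union of a regular and a bounded language. For every refinement $\rho$ there is a grammar $G$ for $\Sigma^*$ such that every grammar in $\rho^*(G)$ differs from $K$ on an unbounded, and hence infinite, set of words.*

*Proof:* Suppose $G'\in\rho^*(G)$ agrees with $K$ outside $B=w_1^*\cdots w_k^*$. Then $K=(L(G')\setminus B)\cup(K\cap B)$, so $\rho^\dagger$ reaches $K$ from $G$. By Theorem 1.3 this cannot happen for every grammar $G$ for $\Sigma^*$. □

An inference machine that starts from this $G$ and takes all its hypotheses from $\rho^*(G)$ therefore never holds a correct one, whatever examples, queries or search order it uses.

The corollary also has a logical reading. In any sound, recursively axiomatized theory able to express inclusion of grammars, provable inclusion is a refinement. So there is a grammar $G$ for $\Sigma^*$ such that the theory proves $L(G')\subseteq L(G)$ for *no* grammar $G'$ of $K$. Independence results about individual grammars are classical; see [Hartmanis-85]. Here no choice of representation for the target helps.

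Corollary 3.7 gives a boundary for families that does not depend on determinism. If a family of context-free languages is closed under concatenation with regular sets over arbitrary alphabets, and all its members are reachable, then all its members are regular. For individual nondeterministic languages, Proposition 2.1 gives a sufficient condition for reachability and Theorem 3.10 a necessary one. We have not determined whether Theorem 1.3's equivalence holds for all of them.

# References

[Autebert-97] Autebert, J.-M., Berstel, J., and Boasson, L. Context-free languages and pushdown automata. In *Handbook of Formal Languages*, vol. 1, pp. 111–174. Springer, 1997.

[Chomsky-59] Chomsky, N. On certain formal properties of grammars. *Information and Control 2*: 137–167, 1959.

[Fine-65] Fine, N. J., and Wilf, H. S. Uniqueness theorems for periodic functions. *Proc. Amer. Math. Soc. 16*: 109–114, 1965.

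[Ginsburg-64] Ginsburg, S., and Spanier, E. H. Bounded ALGOL-like languages. *Trans. Amer. Math. Soc. 113*: 333–368, 1964.

[Gold-67] Gold, E. M. Language identification in the limit. *Information and Control 10*: 447–474, 1967.

[Hartmanis-67] Hartmanis, J. Context-free languages and Turing machine computations. *Proc. Symposia in Applied Mathematics 19*: 42–51, 1967.

[Hartmanis-85] Hartmanis, J. Independence results about context-free languages and lower bounds. *Information Processing Letters 20*: 241–248, 1985.

[Hopcroft-69] Hopcroft, J. E. On the equivalence and containment problems for context-free languages. *Math. Systems Theory 3*: 119–124, 1969.

[Hopcroft-79] Hopcroft, J. E., and Ullman, J. D. *Introduction to Automata Theory, Languages, and Computation.* Addison-Wesley, 1979.

[Ibarra-78] Ibarra, O. H. Reversal-bounded multicounter machines and their decision problems. *J. ACM 25*: 116–133, 1978.

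[Jančar-21] Jančar, P., and Šíma, J. The simplest non-regular deterministic context-free language. In *Proc. MFCS*, 2021.

[Laag-98] van der Laag, P. R. J., and Nienhuys-Cheng, S.-H. Completeness and properness of refinement operators in inductive logic programming. *J. Logic Programming 34*: 201–225, 1998.

[Laird-86] Laird, P. D. Inductive inference by refinement. Tech. Rep. YALEU/DCS/TR-376, Yale University, 1986.

[Lehmann-10] Lehmann, J., and Hitzler, P. Concept learning in description logics using refinement operators. *Machine Learning 78*: 203–250, 2010.

[Matiyasevich-70] Matiyasevich, Yu. V. Enumerable sets are Diophantine. *Dokl. Akad. Nauk SSSR 191*: 279–282, 1970. (In Russian)

[Ogden-68] Ogden, W. A helpful result for proving inherent ambiguity. *Math. Systems Theory 2*: 191–194, 1968.

[Shapiro-81] Shapiro, E. Y. Inductive inference of theories from facts. Tech. Rep. 192, Department of Computer Science, Yale University, 1981.

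[Stearns-67] Stearns, R. E. A regularity test for pushdown machines. *Information and Control 11*: 323–340, 1967.

[Valiant-75] Valiant, L. G. Regularity and related problems for deterministic pushdown automata. *J. ACM 22*: 1–10, 1975.
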